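\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Max-norm constrained matrix completion\\ via a Gaussian change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Zhou showed that max-norm constrained least squares recovers a $d_1\times d_2$ matrix from $n$ noisy entries with mean squared error of order $\sqrt{(d_1+d_2)/n}$, under an arbitrary sampling distribution. Their proof combines Grothendieck's inequality with symmetrization, the contraction principle, Talagrand's inequality and peeling.

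We give a short proof of the same theorem that uses none of these tools. Its ingredients are the inequalities of Markov and Jensen and two elementary Gaussian identities. The error matrix is written into the covariance of a Gaussian vector, and one change of measure then handles the noise and the random sampling together. The noise may be sub-exponential, the dependence on every parameter is unchanged, and the constant is explicit. A short proof of the accompanying minimax lower bound is also given.
\end{abstract}

\section{Introduction}

Matrix completion asks for an estimate of a matrix $M^*\in\br^{d_1\times d_2}$ when only some of its entries are seen, and those with noise. In applications such as collaborative filtering, the observed positions follow an unknown distribution that may be far from uniform. A convex substitute for the rank that suits this situation is the \emph{max-norm} \citep{SRJ04,SS05},
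\[
  \|M\|_{\max}=\min_{M=UV\T}\|U\|_{2,\infty}\|V\|_{2,\infty},
\]
where $\|U\|_{2,\infty}$ is the largest Euclidean norm of a row of $U$.

Suppose that $M^*$ has max-norm at most $R$ and entries bounded by $\alpha$. The main theorem of \citet[Theorem~3.1]{CZ16} says that least squares under these two constraints, given $n$ observations with noise level $\sigma$, has mean squared error of order $\max(\alpha,\sigma)R\sqrt{(d_1+d_2)/n}$ with respect to the sampling distribution. The bound has no logarithmic factor, and it is linear in $R$ although the loss is quadratic. In their proof the first feature comes from Grothendieck's inequality and the second from the contraction principle.

In this paper we obtain both features from one elementary construction. The error matrix is replaced by an average of $k$ products $xy\T$ of correlated Gaussian vectors, clipped entry by entry. After rescaling, this changes the excess loss by $O(R^2/k)$. The Gaussian law involved is always within Kullback--Leibler divergence $k(d_1+d_2)/2$ of the standard one, so letting it depend on the data costs $O\{k(d_1+d_2)/n\}$. Balancing the two terms proves the theorem. The argument joins the Gaussian encoding of semidefinite matrices of \citet{Chr14} to the averaging device of \citet{LSM01}.

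Section~\ref{sec:prelim} lists the few facts that are needed. Section~\ref{sec:main} states the upper and lower bounds and relates the argument to earlier ones. Section~\ref{sec:disc} comments on its scope, and Section~\ref{sec:proofs} contains the proofs.

\section{Notations and Preliminaries}\label{sec:prelim}

Throughout, $d=d_1+d_2$, $[m]=\{1,\dots,m\}$, $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $a_+=a\vee0$. The Frobenius norm is $\|M\|_F$, and $\|M\|_\infty=\max_{i,j}|M_{ij}|$.

\subsection{Max-norm}

By definition, $\|M\|_{\max}\le R$ means that $M=R\,UV\T$ for some $U$ and $V$ whose rows have norm at most one. The Cauchy--Schwarz inequality gives $\|M\|_\infty\le\|M\|_{\max}$. If also $M'=R\,U'V'^{\intercal}$, then $M-M'=R\,[U,U'][V,-V']\T$ has max-norm at most $2R$.

\subsection{Change of measure and Gaussian identities}

Let $P$ and $Q$ be nondegenerate Gaussian laws with densities $p$ and $q$, and put $\KL(Q\|P)=\e_Q\log(q/p)$. For bounded measurable $f$, Jensen's inequality gives $\e_Q\log(e^fp/q)\le\log\e_Pe^f$, that is,
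\begin{equation}\label{eq:jensen}
  \e_Qf\le\KL(Q\|P)+\log\e_Pe^f .
\end{equation}
The logarithm of the density ratio of $N(0,\Sigma)$ to $N(0,I_d)$ at $g$ is $\frac12(g\T g-g\T\Sigma^{-1}g-\log\det\Sigma)$. Taking expectations and adding over $k$ independent copies,
\begin{equation}\label{eq:kl}
  \KL\big(N(0,\Sigma)^{\otimes k}\,\big\|\,N(0,I_d)^{\otimes k}\big)=\frac k2\,(\tr\Sigma-d-\log\det\Sigma).
\end{equation}
Finally, centered jointly Gaussian scalars $x$ and $y$ satisfy
\begin{equation}\label{eq:var}
  \var(xy)=\e x^2\,\e y^2+(\e xy)^2,
\end{equation}
as one sees by writing $y$ as a multiple of $x$ plus an independent Gaussian variable.

\section{Max-Norm Constrained Least Squares}\label{sec:main}

\subsection{The statistical model and the estimator}

Let $\Pi=(\pi_{ij})$ be any probability distribution on $[d_1]\times[d_2]$. Positions $(i_1,j_1),\dots,(i_n,j_n)$ are drawn independently from $\Pi$, and we observe them together with
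\[
  Y_t=M^*_{i_tj_t}+\sigma\xi_t,\qquad t=1,\dots,n .
\]
Here $\sigma>0$, and the $\xi_t$ have mean zero and are independent of one another and of the positions. Errors are measured by $\|M\|_\Pi^2=\sum_{i,j}\pi_{ij}M_{ij}^2$. For $\alpha,R>0$, the parameter space and the estimator are
\[
  \cK(\alpha,R)=\big\{M\in\br^{d_1\times d_2}:\|M\|_\infty\le\alpha,\ \|M\|_{\max}\le R\big\},
\]
\[
  \widehat M\in\argmin_{M\in\cK(\alpha,R)}\ \sum_{t=1}^n(Y_t-M_{i_tj_t})^2 .
\]

\subsection{Upper bounds}

The following is Theorem~3.1 of \citet{CZ16}, with a numerical value for the constant.

\begin{theorem}\label{thm:upper}
Let $M^*\in\cK(\alpha,R)$ and $n\ge d$, and let $K>0$ satisfy $\e\exp(|\xi_t|/K)\le e$ for all $t$. With probability greater than $1-2e^{-d}$,
\begin{equation}\label{eq:upper}
  \|\widehat M-M^*\|_\Pi^2\le136\,(\alpha\vee K\sigma)\,R\sqrt{\frac dn}.
\end{equation}
If $\pi_{ij}\ge1/(\nu d_1d_2)$ for all $(i,j)$ and some $\nu\ge1$, then on the same event
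\begin{equation}\label{eq:upperF}
  \frac1{d_1d_2}\|\widehat M-M^*\|_F^2\le136\,\nu\,(\alpha\vee K\sigma)\,R\sqrt{\frac dn}.
\end{equation}
\end{theorem}

\begin{remark}
\leavevmode
\begin{itemize}
\item[(1)] The original statement also assumes $\var(\xi_t)=1$ and $n\le d_1d_2$. Neither assumption is needed. The proof covers, on one event, every matrix in $\cK(\alpha,R)$ that fits the data at least as well as $M^*$.
\item[(2)] The left side of \eqref{eq:upper} never exceeds $4\alpha R$, and $2e^{-d}\le\sqrt{d/n}$ when $n\le d_1d_2$. For $d\le n\le d_1d_2$, both bounds therefore hold in expectation with $140$ in place of $136$.
\end{itemize}
\end{remark}

\subsection{Information-theoretic lower bounds}

To make the optimality of the rate self-contained as well, we include the lower bound. It is a routine application of Assouad's method \citep[see][]{Yu97}, which replaces the random packing and Fano's inequality of the original proof.

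\begin{theorem}\label{thm:lower}
Let the $\xi_t$ be standard normal. Assume that $\pi_{ij}\le\mu/(d_1d_2)$ for all $(i,j)$ and that $R^2\le\sigma^2(d_1\wedge d_2)d_1d_2/(16\mu n)$. Then every estimator $\widetilde M$ satisfies
\begin{equation}\label{eq:lower}
  \sup_{M^*\in\cK(\alpha,R)}\frac{\e\|\widetilde M-M^*\|_F^2}{d_1d_2}
  \ge\min\left\{\frac{(\alpha\wedge R)^2}2,\ \frac{\sigma R}{12}\sqrt{\frac d{\mu n}}\right\}.
\end{equation}
\end{theorem}

Since $\cK(\alpha,R)=\cK(\alpha\wedge R,R)$, one may take $\alpha\le R$, and then Theorem~\ref{thm:lower} contains Theorem~3.3 of \citet{CZ16}. (Their bound has $\alpha^2/16$ as its first term and needs some such convention, because the zero estimator has risk at most $R^2$.) If moreover $n\ge R^2d/(\mu\alpha^2)$, the right side of \eqref{eq:lower} is at least $\frac1{12}(\alpha\wedge\sigma)R\sqrt{d/(\mu n)}$. This matches \eqref{eq:upperF} when $\mu$ and $\nu$ are bounded and $\sigma$ is comparable to $\alpha$.

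\subsection{Comparison to past work}

\subsubsection{Other proofs of the upper bound}

\citet{CZ16} control two suprema. The first is the correlation of the error matrix with the noise. Grothendieck's inequality reduces it to rank-one sign matrices, where Bernstein's inequality and a union bound apply. The second is the gap between the empirical and the population squared norm. It is treated by symmetrization, contraction, the Rademacher complexity bound of \citet{SS05}, which again rests on Grothendieck's inequality, and then Talagrand's inequality and peeling. \citet{GPY19} carry this framework over to tensors.

The last two steps can be replaced by the bounded differences inequality, following the standard recipe of \citet{BM02}. This gives the simplest earlier route known to us. It still treats two suprema, and it still quotes Grothendieck's inequality, symmetrization, contraction and two concentration inequalities. The proof in Section~\ref{sec:upperproof} needs only \eqref{eq:jensen}--\eqref{eq:var} and Markov's inequality.

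The other routes that we know do not give \eqref{eq:upper}. Contraction can be avoided by bounding the max-norm of an entrywise square, as in the deterministic setting of \citet{HSS14}, but this puts $R^2$ in place of $\alpha R$. \citet{FS11} use the smooth-loss theorem of \citet{SST10}, which is sharper for small noise but brings in logarithmic factors. \citet{LSJR23} estimate entropy integrals by Maurey's method and also lose logarithmic factors.

\subsubsection{Origins of the method}

Inequality \eqref{eq:jensen} is the Donsker--Varadhan inequality, and its combination with Markov's inequality is the PAC-Bayesian method of \citet{McA99} and Catoni; see \citet{Alq24}. Gaussian perturbations have long been used in this method to prove uniform bounds \citep{LST02,AC11,Oli16,CG17}. In those works the parameter is the mean of the Gaussian law, whereas here it sits in the covariance. \citet{MA15} apply the method to a Bayesian low-rank estimator under general sampling. The exponential moment in our Step~1 is of the standard Bernstein type used in such analyses.

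Approximation by an average of $k$ random terms is due to Maurey \citep{Pis81}, and was applied to the squared loss by \citet{LBW96}. \citet{LSM01} combined it with a change of measure, at the cost of $k$ times the divergence, to study voting classifiers. \citet{Chr14} attached to a semidefinite matrix $W$ the Gaussian law with covariance $I+W$, and used its entropy to remove a logarithm from online regret bounds; see also \citet{MHT18}. Gaussian representation followed by truncation also occurs in a classical proof of Grothendieck's inequality \citep[Section~3.5]{Ver18}. Our contribution is to combine these ideas in Lemma~\ref{lem:gauss} and to observe that this lemma suffices for Theorem~\ref{thm:upper}.

\section{Discussions}\label{sec:disc}

The proof gives the two constraints separate roles. The max-norm constraint makes the variance of the random surrogate of order $R^2/k$. The entrywise constraint allows the surrogate to be clipped at a level of order $L=\alpha\vee K\sigma$, so that a unit of divergence costs $L^2/n$ however large $R$ is. The rate $LR\sqrt{d/n}$ is the geometric mean of $R^2/k$ and $L^2kd/n$. The surrogate is accurate at every entry, which is why nothing is required of $\Pi$.

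The same balance shows a limit of the argument: its cost does not decrease once $K\sigma$ falls below $\alpha$. We do not reprove the complementary small-noise bound in Theorem~3.2 of \citet{CZ16}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upperproof}

The bound \eqref{eq:upperF} follows at once from \eqref{eq:upper}. Both sides of \eqref{eq:upper} scale quadratically when $Y_t$, $M^*$, $\alpha$, $R$ and $\sigma$ are multiplied by a common factor, so we may assume that $\alpha\vee K\sigma=1/4$. Put
\[
  \widehat\Delta=\widehat M-M^*,\qquad z_t=\sigma\xi_t,\qquad\varepsilon=\sqrt{d/n}.
\]
Then $\widehat\Delta\in\cK(1/2,2R)$ and $\e e^{4|z_t|}\le e$, and the claim is that $\|\widehat\Delta\|_\Pi^2\le34R\varepsilon$. Since always $\|\widehat\Delta\|_\Pi^2\le4R^2$, we may assume that $\varepsilon\le R$.

For a matrix $B$, define
\[
  Z(B)=\frac n3\|B\|_\Pi^2+\sum_{t=1}^n\big(2z_tB_{i_tj_t}-B_{i_tj_t}^2\big).
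\]
Because $\widehat M$ fits the data at least as well as $M^*$, we have $\sum_t(z_t-\widehat\Delta_{i_tj_t})^2\le\sum_tz_t^2$, that is,
\begin{equation}\label{eq:basic}
  \frac n3\|\widehat\Delta\|_\Pi^2\le Z(\widehat\Delta).
\end{equation}

\medskip\noindent
\textbf{Step 1.} (A fixed matrix). Let $|b|\le1$. As $\e z_t=0$,
\[
  \e e^{2bz_t}\le1+\sum_{m\ge2}\Big(\frac{|b|}2\Big)^m\,\frac{\e(4|z_t|)^m}{m!}\le1+\frac{e-1}4\,b^2\le e^{b^2/2}.
\]
Hence $\e e^{2bz_t-b^2}\le e^{-b^2/2}\le1-b^2/3$. For a fixed $B$ with $\|B\|_\infty\le1$, take $b=B_{i_tj_t}$ and average over the position. The result is at most $1-\|B\|_\Pi^2/3\le\exp(-\|B\|_\Pi^2/3)$. By independence over $t$,
\begin{equation}\label{eq:mgf}
  \e e^{Z(B)}\le1\qquad\text{whenever }\|B\|_\infty\le1 .
\end{equation}

\medskip\noindent
\textbf{Step 2.} (A random matrix). The function $Z$ is linear in the entries of $B$ and their squares. It is therefore enough to imitate $\widehat\Delta$ by a bounded random matrix whose entries have nearly the right first two moments. The next lemma, proved in Section~\ref{sec:lemmaproof}, does so.

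\begin{lemma}[Gaussian surrogate]\label{lem:gauss}
Fix $R>0$ and an integer $k\ge1$. Let $P=N(0,I_d)^{\otimes k}$ and $v=20R^2/k$. There is a continuous map $B:(\br^d)^k\to[-1,1]^{d_1\times d_2}$ with the following property. For each $\Delta\in\cK(1/2,2R)$ there is a nondegenerate Gaussian law $Q$ on $(\br^d)^k$ such that $\KL(Q\|P)\le kd/2$ and
\begin{equation}\label{eq:moments}
  |\e_QB_{ij}-\Delta_{ij}|\le v,\qquad|\e_QB_{ij}^2-\Delta_{ij}^2|\le v\qquad\text{for all }(i,j).
\end{equation}
\end{lemma}

Apply the lemma with $k=\lceil10R/\varepsilon\rceil$. Neither $P$ nor the map $B$ depends on the data. By \eqref{eq:mgf} and Fubini's theorem, the random variable $\e_Pe^{Z(B)}$ thus has mean at most $1$. Also, $\exp(4\sum_t|z_t|)$ has mean at most $e^n$. By Markov's inequality, the bounds
\begin{equation}\label{eq:event}
  \e_Pe^{Z(B)}\le e^d\qquad\text{and}\qquad2\sum_{t=1}^n|z_t|\le n
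\end{equation}
hold together with probability greater than $1-e^{-d}-e^{-n}\ge1-2e^{-d}$.

\medskip\noindent
\textbf{Step 3.} (Change of measure). Fix data satisfying \eqref{eq:event}, and let $Q$ be the law that the lemma assigns to $\widehat\Delta$. By \eqref{eq:moments} and by \eqref{eq:jensen}, respectively,
\[
  Z(\widehat\Delta)-\e_QZ(B)\le v\Big(\frac n3+2\sum_{t=1}^n|z_t|+n\Big)\le\frac{7nv}3,
  \qquad
  \e_QZ(B)\le\frac{kd}2+d .
\]
Add these inequalities and use \eqref{eq:basic}. Since $10R/\varepsilon\le k\le10R/\varepsilon+1$ and $\varepsilon\le R$,
\[
  \|\widehat\Delta\|_\Pi^2\le\frac{140R^2}k+3\Big(\frac k2+1\Big)\varepsilon^2\le14R\varepsilon+15R\varepsilon+\frac92\varepsilon^2\le34R\varepsilon .
\]
This is the claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:gauss}}\label{sec:lemmaproof}

Write a point of $(\br^d)^k$ as $(x_\ell,y_\ell)_{\ell\in[k]}$ with $x_\ell\in\br^{d_1}$ and $y_\ell\in\br^{d_2}$. Define
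\[
  A=\frac{2R}k\sum_{\ell=1}^kx_\ell y_\ell\T,\qquad B_{ij}=(-1)\vee(A_{ij}\wedge1).
\]
Given $\Delta$, write $\Delta=2R\,UV\T$, where the rows of $U$ and $V$ have norm at most one, and set
\[
  \Sigma=I_d+\begin{pmatrix}U\\V\end{pmatrix}\begin{pmatrix}U\\V\end{pmatrix}\T,\qquad Q=N(0,\Sigma)^{\otimes k}.
\]
The eigenvalues of $\Sigma$ are at least $1$ and its diagonal entries are at most $2$. So $\det\Sigma\ge1$ and $\tr\Sigma\le2d$, and \eqref{eq:kl} gives $\KL(Q\|P)\le kd/2$.

Fix $(i,j)$ and write $a=A_{ij}$, $b=B_{ij}$ and $\delta=\Delta_{ij}$. The off-diagonal block of $\Sigma$ is $UV\T$, whose entries lie in $[-1,1]$. Together with \eqref{eq:var}, this gives
\[
  \e_Qa=\delta,\qquad\e_Q(a-\delta)^2\le\frac{4R^2}k\,(2\cdot2+1)=v .
\]
Since $|\delta|\le1/2$, and $s-1/2\le s^2$ for all real $s$,
\[
  |a-b|=(|a|-1)_+\le\big(|a-\delta|-\tfrac12\big)_+\le(a-\delta)^2 .
\]
Hence $|\e_Qb-\delta|\le v$. Finally, take expectations in
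\[
  \delta^2+2\delta(b-\delta)\le b^2\le a^2
\]
and use $2|\delta|\le1$ to get $\delta^2-v\le\e_Qb^2\le\delta^2+v$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By transposition we may assume that $d_1\le d_2$. Put
\[
  s=\frac{\sigma R}4\sqrt{\frac{d_2}{\mu n}},\qquad a=\alpha\wedge R\wedge\sqrt s,\qquad m=1\vee\lfloor R^2/s\rfloor .
\]
Then $ma^2\le R^2$ and $m\ge R^2/(2s)$, and the assumption on $R$ gives $m\le d_1$. Split $[d_1]$ into $m$ groups of size at most $\lceil d_1/m\rceil\le2d_1/m$, and let $G\in\{0,1\}^{d_1\times m}$ be the membership matrix. For $\tau\in\{\pm1\}^{m\times d_2}$, the matrix $M^\tau=aG\tau$ has entries $\pm a$ and max-norm at most $a\sqrt m\le R$. It therefore lies in $\cK(\alpha,R)$. Let $P_\tau$ be the law of the data when $M^*=M^\tau$.

Fix $(i,j)$, and let $\tau'$ be obtained from $\tau$ by flipping the sign that determines $M^\tau_{ij}$. This changes at most $2d_1/m$ entries, each by $2a$, so the Kullback--Leibler divergence between $P_\tau$ and $P_{\tau'}$ is
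\[
  \frac n{2\sigma^2}\|M^\tau-M^{\tau'}\|_\Pi^2\le\frac{4\mu na^2}{\sigma^2md_2}\le\frac{8\mu ns^2}{\sigma^2R^2d_2}=\frac12 .
\]
Pinsker's inequality bounds the total variation distance by $\sqrt{\KL/2}$, so $\int dP_\tau\wedge dP_{\tau'}\ge1/2$. As $(x-a)^2+(x+a)^2\ge2a^2$ for all $x$,
\[
  \e_{P_\tau}(\widetilde M_{ij}-M^\tau_{ij})^2+\e_{P_{\tau'}}(\widetilde M_{ij}-M^{\tau'}_{ij})^2\ge a^2 .
\]
Averaging over $\tau$ and then over $(i,j)$ shows that the left side of \eqref{eq:lower} is at least $a^2/2$. The theorem follows because $d_2\ge d/2$ and $8\sqrt2<12$. \qed

\end{document}
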